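# The Logarithmic Cost of Noise in Two-Party Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

In the noisy query model of [Feige, Raghavan, Peleg and Upfal, SICOMP 1994], input bits are read through a subroutine that errs with constant probability. High-influence functions, Graph Connectivity and Threshold then cost an extra logarithmic factor [Gu, Li and Xu, COLT 2025]. These bounds treat the subroutine as a black box. We show that the factor survives when the $n$ bits are answers to a two-party problem $g$ and the players may run any protocol on all instances at once.

Our first result holds for every $g$. If $f$ has total influence $\Omega(n)$, then the information complexity of $f\circ g$ is $n$ times that of $g$ with error $\Theta(1/n)$, up to constant factors and an additive $O(n)$. We prove an equally tight bound for Threshold and a lower bound for Connectivity. To our knowledge, such a theorem was previously available only for Parity.

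Our second result holds for every $f$ of nearly maximal noisy query complexity. For each $c>0$ we give a promise problem $g$, with constant communication complexity and inputs of length $O(n)$, such that $f\circ g$ needs $\Theta(n\log n)$ bits whenever $f$ needs at least $cn\log n$ noisy queries.

Finally, we show that distinguishing Hamming distance at most $k$ from at least $k+t$ takes $\Theta(k\log(2k/t^2))$ bits, for all large $k$, all $1\le t\le\sqrt k$, and strings of length at least a constant times $k^2/t^2$. This covers the range between the theorems of [Sağlam, FOCS 2018] and [Chakrabarti and Regev, SICOMP 2012].

## 1 Introduction

An algorithm that makes $n$ calls to a randomized subroutine usually repeats each call $O(\log n)$ times, so that all the answers are correct. The noisy query model [FRPU94] asks when this repetition is needed. An algorithm queries the bits of $z\in\{0,1\}^n$, and each answer is wrong independently with a fixed probability $p\in(0,1/2)$. We write $\mathsf N(f)$ for the least expected number of queries, on the worst input, needed to compute $f$ with error $1/3$.

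[FRPU94] showed that $O(n)$ queries suffice for OR, while Parity and Majority need $\Theta(n\log n)$. Gu, Li and Xu [GLX25] introduced a three-phase method and used it to prove that the logarithmic factor is needed for Graph Connectivity and for every function of total influence $\mathsf I(f)=\Omega(n)$. They also found the leading constant for Threshold. In [GLX26] they derived these orders of growth, and the general bound $\mathsf N(f)=\Omega(\mathsf I(f)\log\mathsf I(f))$, from a single degree condition.

However, when the bits $z_i$ are answers to actual computational problems, an algorithm can work on many instances together, and this sometimes helps. Two players can solve $n$ instances of Equality with $O(n)$ bits [FKNN95], and quantum algorithms can recover $n$ bits with $O(n)$ calls to bounded-error subroutines [BNRW07]. So it is natural to ask how much of the noisy query theory remains true without the black box.

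For decision trees, amplification is known to be necessary for Parity [BKLS23] and Majority [GM21]; see also [BGKW20]. Communication is harder, since one message can depend on every instance. Sawettamalya and Yu [SY25] proved the statement for Parity in terms of information complexity, and Sherstov [She26] sharpened it. Other recent composition theorems concern majority with a gap of order $\sqrt n$ [SY26, Wan26], which has linear noisy query complexity, or extract a constant-error protocol for one instance [Saw26]. In this paper we carry the superlinear bounds over to protocols.

Let $g$ be a nonconstant, possibly partial, Boolean function of Alice's input $x$ and Bob's input $y$. In the problem $f\circ g$, the players receive $n$ pairs and must output $f(g(x_1,y_1),\dots,g(x_n,y_n))$. We write $\mathsf R$ for public-coin communication complexity with error $1/3$, and $\mathsf{IC}_\delta$ for information complexity with error $\delta$, so $\mathsf{IC}_{1/3}\le\mathsf R$. For a protocol $\tau$ for $g$, let $\mathsf{IC}^b(\tau)$ be its largest information cost under a distribution on $g^{-1}(b)$. Section 3 gives the definitions.

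### 1.1 Arbitrary inner problems

We use an oriented form of the degree condition of [GLX26]. Let $d_0,d_1\ge1$. A possibly partial function $f$ is *$(d_0,d_1)$-sensitive* if there is a nonempty set $\mathcal H$ of hypercube edges $(z-e_i,z)$ such that:

- $f$ is defined and takes different values at the two ends of each edge;
- every lower endpoint is the lower endpoint of at least $d_0$ edges of $\mathcal H$;
- every upper endpoint is the upper endpoint of at least $d_1$ edges of $\mathcal H$.

Our first theorem divides both the cost and the error of a protocol by these degrees.

**Theorem 1.1 (Strong composition).** *Let $f$ be $(d_0,d_1)$-sensitive and $0<\delta\le1/3$. Every $g$ has a protocol $\tau$ such that, for both $b\in\{0,1\}$, the error of $\tau$ on each input in $g^{-1}(b)$ is at most $\delta/d_b$, and*
$$\mathsf{IC}^b(\tau)=O\!\left(\frac{\mathsf{IC}_\delta(f\circ g)}{d_b}+1\right).$$
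*The implied constant is absolute.*

The additive term cannot be dropped. If $f$ is Parity and $g$ is the XOR of two bits, then $f\circ g$ has a two-bit protocol.

The theorem applies to all three families studied in [GLX25]. Recall that $\mathsf I(f)=\sum_i\mathbb P(f(z)\ne f(z\oplus e_i))$ for uniform $z$, and that $\mathrm{TH}^n_k(z)=1$ exactly when $z$ has at least $k$ ones.

**Theorem 1.2 (Influence, Threshold and Connectivity).** *The following hold for every $g$ and every $0<\delta\le1/3$.*

1. *If $f$ is total and $\mathsf I(f)\ge4$, then $\mathsf{IC}_\delta(f\circ g)+\mathsf I(f)=\Omega(\mathsf I(f)\cdot\mathsf{IC}_{\delta/\mathsf I(f)}(g))$. If moreover $\mathsf I(f)=\Omega(n)$, then*
$$\mathsf{IC}_\delta(f\circ g)+n=\Theta\big(n\cdot\mathsf{IC}_{\delta/n}(g)+n\big).$$
2. *For $1\le k\le(n+1)/2$,*
$$\mathsf{IC}_\delta(\mathrm{TH}^n_k\circ g)+n=\Theta\Big(\inf_\tau\{n\cdot\mathsf{IC}^0(\tau)+k\cdot\mathsf{IC}^1(\tau)\}+n\Big),$$
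*where $\tau$ has error at most $\delta/n$ on $g^{-1}(0)$ and at most $\delta/k$ on $g^{-1}(1)$.*
3. *If $f$ is Connectivity on $v$ vertices and $v$ is large, then $\mathsf{IC}_\delta(f\circ g)+v^2=\Omega(v^2\inf_\tau\mathsf{IC}^0(\tau))$, where $\tau$ has error at most $\delta/\sqrt v$.*

The upper bound in item 2 comes from the algorithm of [GLX25] that checks the bits one by one with asymmetric errors. Up to the stated losses, that algorithm is therefore optimal for every inner problem.

Since the loss is only $O(1)$ per instance, the theorem applies even to problems of constant cost. Let $\mathrm{HD}_\ell$ be the problem on $\ell$-bit strings whose value is $0$ at Hamming distance $1$ and $1$ at distance $3$. A noisy query to $\mathrm{HD}_\ell$ costs $O(1)$ bits, so $\mathsf R(f\circ\mathrm{HD}_\ell)=O(\mathsf N(f))$.

**Corollary 1.3.** *If $f$ is $(d_0,d_1)$-sensitive, $d_1$ exceeds an absolute constant, and $\ell\ge n$, then $\mathsf R(f\circ\mathrm{HD}_\ell)=\Omega(d_0\log d_1)$.*

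Thus the noisy query bounds $\Theta(n\log n)$ for high-influence functions, $\Theta(v^2\log v)$ for Connectivity, and $\Theta(n\log k)$ for Threshold with large $k$ all hold against arbitrary protocols.

### 1.2 Arbitrary outer functions

The degree condition does not characterize noisy query complexity [GLX26]. Our second theorem lifts an $\Omega(n\log n)$ lower bound regardless of how it was proved. Let $G_{K,\ell}$ be the parity of $K$ instances of $\mathrm{HD}_\ell$. Its communication complexity is bounded in terms of $K$ alone.

**Theorem 1.4 (Lifting).** *There is $c=c(p)>0$ such that the following holds. For every integer $K\ge256$, all $n$ sufficiently large in terms of $K$, all $\ell\ge n$, and every partial Boolean function $f$ on $n$ bits,*
$$c\cdot\mathsf N(f)-\frac{n\log n}{K}\ \le\ \mathsf R(f\circ G_{K,\ell})\ \le\ O_{K,p}(\mathsf N(f)).$$

In particular, a sequence of functions has $\mathsf N(f_n)=\Omega(n\log n)$ if and only if $\mathsf R(f_n\circ G_{K,n})=\Omega(n\log n)$ for some constant $K$.

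For comparison, the lifting theorem of [GPW17] uses an inner problem whose own cost is $\Theta(\log n)$. We also stress that $\mathsf N$ differs from the measure $\mathrm{noisyR}$ of [BB20], which permits exact queries at unit cost and never exceeds $n$. Multiplying such a measure by the cost of $G_{K,\ell}$ gives only $O(n)$.

The lower bound in Theorem 1.4 says nothing when $\mathsf N(f)=o(n\log n)$.

**Open Problem 1.** Is there one family $g$ of constant communication complexity such that $\mathsf R(f\circ g)+n=\Theta(\mathsf N(f)+n)$ for all $f$?

### 1.3 Hamming distance with a gap

In $\mathrm{GH}_{k,t}$, the players must decide whether their strings are at distance at most $k$ or at least $k+t$. For constant $t$ and long strings, the complexity is $\Theta(k\log k)$. The upper bound is in [HSZZ06], and the lower bound is due to Sağlam [Sağ18], following [BBG14]. For $t=\sqrt k$, Chakrabarti and Regev [CR12] proved the tight lower bound $\Omega(k)$. For a gap such as $t=k^{0.1}$, the usual reductions from these theorems give only $\Omega(k)$.

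**Theorem 1.5 (Gap Hamming distance).** *There is an absolute constant $C_1$ such that, for all sufficiently large $k$, all integers $1\le t\le\sqrt k$, and strings of length at least $C_1k^2/t^2$, both $\mathsf R(\mathrm{GH}_{k,t})$ and $\mathsf{IC}_{1/3}(\mathrm{GH}_{k,t})$ are*
$$\Theta\!\left(k\log\frac{2k}{t^2}\right).$$

Our proof uses neither endpoint theorem.

## 2 Technical overview

The probability of a leaf of a noisy decision tree is a product of one factor per input bit. A transcript has no such form. It has a weaker property: once we know Alice's inputs before position $i$ and Bob's inputs from position $i$ on, its probability splits into two factors at that position.

We borrow the main idea of Phase 2 in [GLX25], which is to disclose extra information until the posterior becomes simple. We move from $i=n$ down to $i=1$, removing one instance at a time as in [Yu22], and at each step Alice makes an announcement. Extra messages also appear in the decompositions of [SY25, SY26]. Unlike in the query model, the announcements are not free, because they reveal information about the remaining instances. Each of our three proofs chooses announcements that are cheap enough.

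### 2.1 Proof overview for arbitrary inner problems

Suppose a protocol distinguishes $z$ from its $d$ neighbors $z-e_i$. Let $r_i$ be the likelihood ratio that Bob obtains for the hypothesis that coordinate $i$ was changed. If the ratios of moderate size sum to $O(d)$, they cannot account for the protocol's success. The changed coordinate must then receive a ratio of order at least $d/\delta$, which gives a test with error $O(\delta/d)$.

To control the sum, Alice announces one bit: whether the sum over later coordinates is still $O(d)$. The ratio $r_i$ is defined after this announcement, so it remains an exact likelihood ratio.

### 2.2 Proof overview for arbitrary outer functions

We replace each instance by a copy of its answer that is wrong with probability $\eta=n^{-\Theta(1/K)}$. Alice can continue the protocol from this copy while her likelihood ratio stays roughly between $\eta$ and $1/\eta$. When she cannot continue, she announces an exact query.

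The time of this query reveals $O(\log n)$ bits about the other instances, and may force further queries. But forcing a query takes about $K\log(1/\eta)$ bits of information. With suitable constants, each query causes at most half a further query on average.

### 2.3 Proof overview for Hamming distance

Here Alice announces a label in $\{0,1,*\}$ for each instance. The labels make the likelihood an exact product, with the same weight on every unrevealed coordinate, as after Phase 2 of [GLX25]. If the protocol is cheap, many zeros and many ones remain unrevealed. We then compare three Hamming weights, as in [CR12, Sağ18]. In our setting this is a calculation with binomial coefficients.

## 3 Preliminaries

Logarithms have base $2$, and all random variables have finite range. Protocols may use public and private coins, and are defined on all inputs, including those outside the promise. The transcript $M$ includes the public coins and determines the output. It satisfies the *rectangle property*
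$$\mathbb P(M=m\mid X=x,Y=y)=a_m(x)\,b_m(y)$$
for nonnegative functions $a_m,b_m$. The information cost of $\pi$ under $\mu$ is
$$\mathsf{IC}_\mu(\pi)=I(X;M\mid Y)+I(Y;M\mid X).$$
Appending a bit increases it by at most $1$, and a public random choice between protocols averages it. We set $\mathsf{IC}_\delta(g)=\inf_\pi\sup_\mu\mathsf{IC}_\mu(\pi)$, where $\pi$ has error at most $\delta$ on every input in the domain of $g$, and $\mu$ is supported on that domain.

The following facts are standard.

**Lemma 3.1.**

1. *If $\mu=\sum_j\alpha_j\nu_j$ is a mixture, then $0\le\mathsf{IC}_\mu(\pi)-\sum_j\alpha_j\mathsf{IC}_{\nu_j}(\pi)\le2H(\alpha)$.*
2. *Suppose a protocol is a sequence of calls, each run with fresh coins on one input pair and selected by the preceding transcript. Its information cost is at most the expected sum of the costs of the calls, each under the conditional law of its pair given the preceding transcript.*
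3. *For $\delta\le1/3$ and any constant $c\in(0,1)$, $\mathsf{IC}_{c\delta}(g)=O(\mathsf{IC}_\delta(g))$.*

*Proof.* For item 1, let $J$ be the index of the component. Then $I(X;M\mid Y)=I(J;M\mid Y)+I(X;M\mid Y,J)$, and symmetrically for $Y$. Item 2 follows from the chain rule, since a call on pair $i$ has
$$I(X;M\mid Y)\le H(M\mid Y_i)-H(M\mid X_i,Y_i)=I(X_i;M\mid Y_i).$$
For item 3, the majority of $2r+1$ runs has error at most $2\delta(8/9)^r$, and item 2 bounds its cost. ∎

### 3.1 Removing one pair at a time

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be independent. Given a protocol $\pi_i$ on the first $i$ pairs, define a protocol $\widehat\pi_i$ on pair $i$ alone: the players sample $X_{<i}$ publicly, Bob samples $Y_{<i}$ privately given $X_{<i}$, and they run $\pi_i$.

**Lemma 3.2.** *For $0\le i\le n$, let $\pi_i$ be a protocol on the first $i$ pairs, with transcript $M_i$. Suppose that $M_{i-1}$ can be written as $(Y_i,M_i,\xi_i)$, where $(X_{<i},Y_{\le i},M_i)$ has the same law as under $\pi_i$. Then, under the given input distribution,*
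$$\sum_{i=1}^n\mathsf{IC}(\widehat\pi_i)\le\mathsf{IC}(\pi_n)+2\sum_{i=1}^nH(\xi_i).$$

*Proof.* By the chain rule,
$$\begin{aligned}\mathsf{IC}(\pi_i)={}&I(X_i;M_i\mid X_{<i},Y_{\le i})+I(Y_i;M_i\mid X_{\le i})\\&+I(X_{<i};M_i\mid Y_{\le i})+I(Y_{<i};M_i\mid X_{\le i},Y_i).\end{aligned}$$
The variables $X_i$ and $Y_{<i}$ are independent given $(X_{<i},Y_i)$. So removing $Y_{<i}$ from the conditioning in the first term, and $X_i$ from the conditioning in the last, increases neither term. After this change, the first two terms sum to $\mathsf{IC}(\widehat\pi_i)$, and the last two sum to at least $\mathsf{IC}(\pi_{i-1})-2H(\xi_i)$. Now sum over $i$. ∎

For distributions $\mu_0,\mu_1$ on one pair, let $\mu_z=\prod_i\mu_{z_i}$, and let $\mathbb P_z$ denote probability under these inputs. Define $\pi^{z,i}$ as the following protocol on one pair. Place that pair at position $i$, sample $X_{<i}$ and $Y_{>i}$ publicly, sample the other inputs privately according to $\mu_z$, and run $\pi$. This protocol does not depend on $z_i$. Lemma 3.2 with empty $\xi_i$ gives the usual direct sum inequality [BBCR10]:
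$$\sum_i\mathsf{IC}_{\mu_{z_i}}(\pi^{z,i})\le\mathsf{IC}_{\mu_z}(\pi).\tag{1}$$

### 3.2 Distance one versus distance three

Let $\sigma_b$ be the uniform distribution on $\mathrm{HD}_\ell^{-1}(b)$. Bounds of the following type go back to [BBG14]. Our proof is an entropy argument for random walks in the spirit of [Sağ18].

**Lemma 3.3.** *If a set $E$ of transcripts of $\pi$ has probability at most $\eta$ under $\sigma_1$, then*
$$\mathbb P_{\sigma_0}(E)\cdot\log\frac1{\eta+3/\ell}\le\mathsf{IC}_{\sigma_0}(\pi)+1.$$

*Proof.* Let $\nu$ be the law of $(X,Y,M)$ under $\sigma_0$. Define two distributions on tuples $(x,y,x',y',m)$:
$$P=\nu(x,y,m)\,\nu(x'\mid y,m)\,\nu(y'\mid x',m),$$
$$Q=\sigma_0(x,y)\,\sigma_0(x'\mid y)\,\sigma_0(y'\mid x')\,a_m(x)b_m(y').$$
Then
$$\log\frac PQ=\log\frac{b_m(y)}{b_m(y')}+\log\frac{\nu(x'\mid y,m)}{\sigma_0(x'\mid y)}+\log\frac{\nu(y'\mid x',m)}{\sigma_0(y'\mid x')}.$$
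Under $P$, each of $(x,y,m)$, $(x',y,m)$ and $(x',y',m)$ has law $\nu$. So the first term has mean zero, and $D_{\mathrm{KL}}(P\parallel Q)=\mathsf{IC}_{\sigma_0}(\pi)$.

Under $Q$, the protocol runs on the endpoints of a three-step random walk on the cube. With probability at least $1-3/\ell$ the three directions are distinct, and the endpoints then have law $\sigma_1$. Hence $Q(E)\le\eta+3/\ell$. By data processing, $D_{\mathrm{KL}}(P\parallel Q)\ge P(E)\log(1/Q(E))-1$. ∎

**Lemma 3.4.** *For every $K\ge1$, the players can simulate a noisy query to $G_{K,\ell}$, with flip probability exactly $p$, using $O_{K,p}(1)$ bits.*

*Proof.* First let $K=1$. The players compare their parities on a public random set of density $1/4$. These differ with probability $1/4$ at distance $1$, and $7/16$ at distance $3$. Repetition gives an estimate whose two error probabilities $\alpha_0,\alpha_1$ are known and as small as desired. Output $1$ with probability $u_b$ when the estimate is $b$, where
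$$(1-\alpha_0)u_0+\alpha_0u_1=p,\qquad\alpha_1u_0+(1-\alpha_1)u_1=1-p.$$
The solution tends to $(p,1-p)$ as the errors tend to zero, so it lies in $[0,1]^2$ after $O_p(1)$ repetitions.

For general $K$, take the XOR of such queries with flip probability $p'$, where $(1-2p')^K=1-2p$. ∎

Amplifying a noisy query algorithm a constant number of times and truncating it by Markov's inequality now gives $\mathsf R(f\circ G_{K,\ell})=O_{K,p}(\mathsf N(f))$.

## 4 Arbitrary inner problems

### 4.1 A test for fixed distributions

**Proposition 4.1.** *Let $f$ be $(d_0,d_1)$-sensitive. Suppose $\pi$ computes $f\circ g$ with error at most $\epsilon\in(0,10^{-4}]$, and has information cost at most $C$ under every distribution on the domain. Put $\lambda=d_1/(100\epsilon)$. For all distributions $\mu_b$ on $g^{-1}(b)$, there is a protocol $\tau$ on one pair with*
$$\mathbb P_{\mu_0}(\text{reject})\le\frac1{20},\qquad\mathbb P_{\mu_1}(\text{accept})\le\frac1\lambda,\qquad\mathsf{IC}_{\mu_b}(\tau)\le\frac C{d_b}+2\quad(b=0,1).$$

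*Proof.* Fix an upper endpoint $z$ of $\mathcal H$. Let $S=\{i:(z-e_i,z)\in\mathcal H\}$ and $d=|S|\ge d_1$.

**The announcements.** For $i\in S$, in decreasing order, we define a bit $F_i$ and a ratio $r_i\in[0,\infty]$ as functions of $(X,Y,M)$. Let $\bar r_i=r_i$ if $r_i\le\lambda$, and $\bar r_i=0$ otherwise. Set
$$F_i=\mathbf 1\Big[\sum_{j\in S,\ j>i}\bar r_j\le100d\Big],\qquad V_i=(X_{<i},Y_{\ge i},M,F_i).$$
The ratio $r_i$ will be a function of $V_i$. By induction, $F_i$ therefore depends only on $(X,Y_{>i},M)$.

Let $z'$ be any string that agrees with $z$ after position $i$, and let $\omega=(x_{<i},y_{\ge i},m,\varphi)$. The rectangle property gives
$$\mathbb P_{z'}(V_i=\omega)=A_{z'_i}(\omega)\,B_{z'_{<i}}(\omega),\tag{2}$$
where
$$A_b(\omega)=\sum_{x_{\ge i}}\mu_b(x_i,y_i)\,\mu_{z_{>i}}(x_{>i},y_{>i})\,a_m(x)\,\mathbf 1[F_i=\varphi],$$
$$B_{z'_{<i}}(\omega)=\sum_{y_{<i}}\mu_{z'_{<i}}(x_{<i},y_{<i})\,b_m(y).$$
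Define $r_i=A_0(V_i)/A_1(V_i)$, with value $\infty$ if the denominator vanishes. By (2),
$$\mathbb P_z(r_i>\lambda)\le1/\lambda.\tag{3}$$

**The bit is usually one.** Let $i<j$ be in $S$. Apply (2) at position $j$ to the strings $z-e_i$ and $z-e_i-e_j$. They have the same factor $B$, so
$$\mathbb E_{z-e_i}[\bar r_j]=\mathbb P_{z-e_i-e_j}(r_j\le\lambda)\le1.$$
Markov's inequality gives $\mathbb P_{z-e_i}(F_i=0)\le1/100$.

**The changed coordinate has a large ratio.** Let $W$ be the event that the output differs from $f(z)$. Then $\mathbb P_z(W)\le\epsilon$ and $\mathbb P_{z-e_i}(W)\ge1-\epsilon$.

Considering the smallest $i$ with $F_i=1$ shows that $\sum_{i\in S}F_i\bar r_i\le100d+\lambda$ always holds. Since $V_i$ determines $W$ and $F_i$, equation (2) gives
$$\sum_{i\in S}\mathbb P_{z-e_i}(W,\ F_i=1,\ r_i\le\lambda)=\mathbb E_z\Big[\mathbf 1_W\sum_{i\in S}F_i\bar r_i\Big]\le\epsilon(100d+\lambda).$$
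Consequently,
$$\frac1d\sum_{i\in S}\mathbb P_{z-e_i}(r_i\le\lambda)\le\epsilon+\frac1{100}+100\epsilon+\frac{\epsilon\lambda}d\le\frac1{20}.\tag{4}$$

**The test.** The players publicly choose a uniform edge $(z-e_i,z)\in\mathcal H$ and run $\pi^{z,i}$. Alice knows $(X,Y_{>i},M)$, and sends $F_i$. Bob now knows $V_i$. He announces acceptance if $r_i>\lambda$, and rejection otherwise.

The two probability bounds follow from (3) and (4). Given the lower endpoint of the chosen edge, $i$ is uniform on at least $d_0$ coordinates. So (1) gives $\mathsf{IC}_{\mu_0}(\tau)\le C/d_0+2$. Conditioning on the upper endpoint gives the bound under $\mu_1$. ∎

### 4.2 Proof of Theorem 1.1

Take $\epsilon=10^{-4}\delta$. By Lemma 3.1, Proposition 4.1 applies with $C=O(\mathsf{IC}_\delta(f\circ g)+1)$. We remove the dependence on the distributions by a minimax argument, as in [Bra15]. Define
$$\Psi(\tau;\mu_0,\mu_1)=20\,\mathbb P_{\mu_0}(\text{reject})+\lambda\,\mathbb P_{\mu_1}(\text{accept})+\sum_{b=0}^1\frac{\mathsf{IC}_{\mu_b}(\tau)}{C/d_b+2}.$$
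This function is continuous and concave in $(\mu_0,\mu_1)$, which ranges over a compact convex set. It is affine under public mixtures of protocols. Under these conditions, Fan's minimax theorem [Fan53] gives $\inf_\tau\max_{\mu_0,\mu_1}\Psi=\max_{\mu_0,\mu_1}\inf_\tau\Psi$. The right side is at most $4$ by Proposition 4.1.

So one protocol $\tau_0$ has $\Psi\le5$ for all $\mu_0,\mu_1$. It accepts each $0$-input with probability at least $3/4$, accepts each $1$-input with probability at most $5/\lambda=\delta/(20d_1)$, and satisfies $\mathsf{IC}^b(\tau_0)\le5(C/d_b+2)$.

Exchanging $0$ and $1$ gives a protocol $\tau_1$ with the same cost bounds. It accepts each $1$-input with probability at least $3/4$, and each $0$-input with probability at most $\delta/(20d_0)$.

Run $\tau_0$ and $\tau_1$ alternately with fresh coins, and output the index of the first to accept. On every valid input, each is run at most $4/3$ times in expectation. The error on a $b$-input is thus at most $\delta/(15d_b)$. It stays below $\delta/d_b$ if we stop after a sufficiently large fixed number of runs. By Lemma 3.1, the cost under any distribution on $g^{-1}(b)$ is $O(C/d_b+1)$. ∎

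### 4.3 Influence, Threshold and Connectivity

*Proof of Theorem 1.2.* Throughout, Lemma 3.1 lets us change error probabilities by constant factors.

**Influence.** Form a bipartite graph on two copies of the cube, joining the lower endpoint of each sensitive edge to its upper endpoint. It has $2^{n+1}$ vertices and $\mathsf I(f)2^{n-1}$ edges. Repeatedly deleting vertices of degree less than $\mathsf I(f)/4$ cannot remove all the edges. So $f$ is $(\mathsf I(f)/4,\mathsf I(f)/4)$-sensitive.

The lower bound follows from Theorem 1.1, because the cost of $\tau$ under any distribution on the domain is at most $\max_b\mathsf{IC}^b(\tau)+2$. For the upper bound, solve each instance with error $\delta/n$.

**Threshold.** The edges between weights $k-1$ and $k$ show that $\mathrm{TH}^n_k$ is $(n-k+1,k)$-sensitive. Since $n-k+1\ge n/2$, this gives the lower bound.

For the upper bound, follow [GLX25]: run $\tau$ on the instances in order, stop and output $1$ once $k$ ones have been reported, and output $0$ otherwise. On a positive input, an error requires missing one of $k$ fixed ones. On a negative input, it requires misreading a zero. Each event has probability at most $\delta$. There are at most $n$ calls on zeros, and at most $3k/2$ calls on ones in expectation. By Lemma 3.1, the cost is at most
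$$n(\mathsf{IC}^0(\tau)+2)+\tfrac32k(\mathsf{IC}^1(\tau)+2).$$

**Connectivity.** We use the balanced edges of [GLX25]. Consider all pairs $(T-e,T)$, where $T$ is a spanning tree and both components of $T-e$ have at least $v/3$ vertices. By the formulas of Cayley and Stirling, their number is
$$P=\frac12\sum_{v/3\le j\le2v/3}\binom vj j^{j-1}(v-j)^{v-j-1}\ge c\sqrt v\cdot v^{v-2}$$
for an absolute $c>0$. Each forest occurs in at least $2v^2/9$ pairs.

Repeatedly delete trees of degree less than $c\sqrt v/2$ and forests of degree less than $v^2/9$. Each kind of deletion removes fewer than $P/2$ pairs in total. Hence Connectivity is $(v^2/9,c\sqrt v/2)$-sensitive, and Theorem 1.1 applies. ∎

*Proof of Corollary 1.3.* Take the protocol $\tau$ of Theorem 1.1 with $\delta=1/3$, and apply Lemma 3.3 to the event that it outputs $0$. Since $\ell\ge d_1$, we get $\mathsf{IC}^0(\tau)\ge\frac23\log(d_1/4)-1$. Compare this with the upper bound on $\mathsf{IC}^0(\tau)$ in Theorem 1.1. ∎

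## 5 Arbitrary outer functions

The upper bound in Theorem 1.4 was proved in Section 3.2. This section proves the lower bound.

### 5.1 Hard distribution

Define $\mu_b$ by choosing a uniform $u\in\{0,1\}^K$ of parity $b$ and sampling the $K$ pairs from $\sigma_u=\prod_j\sigma_{u_j}$. Bob's input is uniform under both $\mu_0$ and $\mu_1$. Put
$$\Lambda=\log\frac1{2^K\eta+3/\ell},$$
where $\eta>0$ will be chosen so that $\Lambda>0$.

**Lemma 5.1.** *If a set $E$ of transcripts of $\pi$ has probability at most $2\eta$ under $\mu_{1-b}$, then*
$$\mathbb P_{\mu_b}(E)\le2e^{-K/8}+\frac{4(\mathsf{IC}_{\mu_b}(\pi)+K)}{K\Lambda}.$$

*Proof.* Fix $u$ of parity $b$ with at least $K/4$ zeros. If $u_j=0$, then $u+e_j$ has probability $2^{1-K}$ in the definition of $\mu_{1-b}$. So $E$ has probability at most $2^K\eta$ under $\sigma_{u+e_j}$.

Apply Lemma 3.3 to $\pi^{u,j}$, and sum over the zeros of $u$ using (1). This gives
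$$\tfrac K4\,\Lambda\,\mathbb P_{\sigma_u}(E)\le\mathsf{IC}_{\sigma_u}(\pi)+K.$$
By Hoeffding's inequality, the other strings $u$ have total probability at most $2e^{-K/8}$. Average over $u$ and use item 1 of Lemma 3.1. ∎

### 5.2 Hybrid protocols

Fix a protocol for $f\circ G_{K,\ell}$ with at most $C$ bits and error $1/3$. An *$i$-hybrid* is a protocol on the first $i$ pairs with two additional resources:

- The public coins include bits $w_j$ for $j>i$, where $w_j$ is $z_j$ flipped independently with probability $\eta$.
- Alice may use a move to name an index $j>i$ not named before. An oracle then announces $z_j$.

Apart from these queries, at most $C$ bits are sent. Running a hybrid *on $z$* means drawing pair $j\le i$ from $\mu_{z_j}$. For fixed $z_{>i}$, a hybrid is an ordinary protocol.

Our starting protocol is an $n$-hybrid. A $0$-hybrid receives a noisy copy of $z$ and then makes adaptive exact queries, as in Phases 1 and 3 of [GLX25].

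**Lemma 5.2.** *Let $\eta\le1/4$. For every $i$-hybrid $\pi_i$, there are an $(i-1)$-hybrid $\pi_{i-1}$ and events $E_0,E_1$ determined by $(X_{<i},Y_i,M_i)$ such that the following hold for every $z$.*

1. *The transcript of $\pi_{i-1}$ can be written as $(Y_i,M_i,w_i,\theta_i)$, where $\theta_i$ records whether and when index $i$ is queried. The law of $(X_{<i},Y_{\le i},M_i)$ is the same as under $\pi_i$.*
2. *$\mathbb P_{z\oplus e_i}(E_{z_i})\le2\eta$.*
3. *Index $i$ is queried with probability $q_i\le\eta+2\,\mathbb P_z(E_{z_i})$.*

*Proof.* Make $Y_i$ a uniform public string. Bob acts as in $\pi_i$, ignoring $w_i$ and any query to index $i$. It remains to describe Alice.

**Weights on the tree.** Fix the public coins of $\pi_i$, together with $x_{<i}$ and $y_i$. For a node $h$ of the tree of $\pi_i$, take the product of the conditional probabilities of Alice's moves on the path to $h$. Let $A_b(h)$ be its average over $X_i\sim\mu_b(\cdot\mid y_i)$.

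Given also $y_{<i}$, the probability of reaching $h$ is $A_{z_i}(h)B(h)$. Here $B(h)$ is the contribution of Bob and the oracle, and does not depend on $z_i$. Each $A_b$ equals $1$ at the root, splits additively among the children of Alice's nodes, and is copied to the children of other nodes. The same is true of the signed weights
$$\widetilde A_w=\frac{(1-\eta)A_w-\eta A_{1-w}}{1-2\eta},\qquad w\in\{0,1\},$$
which satisfy $A_b=(1-\eta)\widetilde A_b+\eta\widetilde A_{1-b}$.

Call a node *light* if both signed weights are nonnegative there and at all its ancestors. An *exit* is a child of a light node that is not itself light. At an exit exactly one signed weight is negative, since their sum is $A_0+A_1$. Call it a *$b$-exit* if $\widetilde A_{1-b}<0$, and let $E_b$ be the event that the run passes through a $b$-exit. At such a node $A_{1-b}<2\eta A_b$. No run passes through two exits, so summing over them proves item 2.

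**Splitting the weights.** We define the weight $U_w(h)$ with which Alice reaches $h$ without querying $i$, when $w_i=w$. It is $1$ at the root and $0$ at nodes that are not light, and it is copied at moves of Bob and the oracle. At a light node $h$ of Alice, let $S_w(h)$ be the sum of $\widetilde A_w$ over the light children. Distribute the amount $\min\{U_w(h),S_w(h)\}$ among those children in proportion to $\widetilde A_w$.

By induction, $0\le U_w\le\widetilde A_w$ on light nodes. Let $D_w(h)$ be the amount left undistributed at $h$, with $D_w=0$ at all other nodes. Since $\widetilde A_w\le2A_w$, and $\widetilde A_w$ is negative at $(1-w)$-exits,
$$D_w(h)=\max\{U_w(h)-S_w(h),0\}\le2\sum_{h'}A_w(h'),\tag{5}$$
where $h'$ ranges over the children of $h$ that are $w$-exits.

The remaining weight $T_b=A_b-(1-\eta)U_b-\eta U_{1-b}$ is nonnegative everywhere. At each node $h$ of Alice,
$$\sum_{h'\text{ child of }h}T_b(h')=T_b(h)+(1-\eta)D_b(h)+\eta D_{1-b}(h).\tag{6}$$

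**Alice's strategy.** Suppose Alice is at $h$, has not queried $i$, and sees $w_i=w$. She moves to a child $h'$ with probability $U_w(h')/U_w(h)$, and queries $i$ with probability $D_w(h)/U_w(h)$. Once she has learned $z_i=b$, she chooses children in proportion to $T_b$, starting at the current node. In situations of probability zero she moves arbitrarily.

Let $z_i=b$, and average over $w_i$. By (6) and induction, her weight for reaching $h$ without the query is $(1-\eta)U_b(h)+\eta U_{1-b}(h)$, and her weight for reaching it with the query is $T_b(h)$. The total is $A_b(h)$, which proves item 1.

Given $w_i=b$, the query probability is the expectation of $\sum_hD_b(h)B(h)$. By (5), this is at most $2\,\mathbb P_z(E_b)$. The event $w_i\ne b$ has probability $\eta$, which proves item 3. ∎

### 5.3 Proof of Theorem 1.4

We may assume $C+n\le n^2$, since $\mathsf N(f)=O_p(n\log n)$. Set $\eta=n^{-128/K}$. For large $n$ we have $\eta\le1/4$ and $K\Lambda\ge64\log n$.

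Apply Lemma 5.2 for $i=n,\dots,1$. Each step preserves the law of the previous transcript. So on every $z$ in the domain of $f$, the hybrid $\pi_0$ has error at most $1/3$ and makes $Q=\sum_iq_i$ exact queries in expectation.

Fix such a $z$, and let $J_i=\mathsf{IC}_{\mu_{z_i}}(\widehat\pi_i)$. The protocol $\widehat\pi_i$ does not depend on $z_i$, and Bob can end it by announcing whether $E_{z_i}$ occurred. Lemmas 5.1 and 5.2 give
$$q_i\le\eta+4e^{-K/8}+\frac{8(J_i+1+K)}{K\Lambda}\le4e^{-K/8}+o(1)+\frac{J_i}{8\log n}.$$
A query has at most $C+n$ possible positions, so $H(w_i,\theta_i)\le2+2q_i\log n$. By Lemma 3.2,
$$\sum_iJ_i\le C+4n+4Q\log n.$$
Together these yield
$$Q\le\big(4e^{-K/8}+o(1)\big)n+\frac C{8\log n}+\frac Q2.$$
Since $K\ge256$, we conclude that $Q\le n/K+C/\log n$ for large $n$.

We now run $\pi_0$ in the noisy query model. Each $w_i$ is obtained from $O_p(\log(1/\eta))$ queries, by taking a majority and adding noise until the flip probability is exactly $\eta$. Each exact query is replaced by $O_p(\log n)$ noisy queries, with error at most $n^{-2}$.

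The simulation departs from $\pi_0$ with probability at most $1/n$, and never simulates more than $n$ exact queries. A constant number of repetitions brings its error back to $1/3$. Therefore
$$\mathsf N(f)=O_p\big(n\log(1/\eta)+(Q+1)\log n\big)=O_p\Big(C+\frac{n\log n}K\Big).\qquad∎$$

## 6 Hamming distance with a gap

### 6.1 Revealing labels

The next lemma is the counterpart for protocols of Phase 2 in [GLX25]. Define three functions of a bit by listing their values at $0$ and $1$:
$$\phi_0=(1,0),\qquad\phi_1=(0,1),\qquad\phi_*=(1,\eta).$$

**Lemma 6.1.** *Let $0<\eta<1/2$ and $\ell\ge3/\eta$. Run a protocol $\pi$ on $n$ instances of $\mathrm{HD}_\ell$ drawn from $\sigma_z$. Its transcript can be extended to a variable $M_0$ that contains labels $s\in\{0,1,*\}^n$ and satisfies, for every $z$,*
$$\mathbb P_z(M_0=m)=\kappa(m)\prod_{i=1}^n\phi_{s_i}(z_i),\tag{7}$$
*where $\kappa$ does not depend on $z$. Moreover,*
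$$\mathbb E_z\big|\{i:s_i=0\}\big|\le\frac{\mathsf{IC}_{\sigma_z}(\pi)+6n}{\log(1/(2\eta))}.\tag{8}$$

*Proof.* We construct protocols $\pi_n=\pi,\dots,\pi_0$. The protocol $\pi_i$ depends on $z$ only through $z_{>i}$, and satisfies
$$\mathbb P_z(M_i=m\mid x_{\le i},y_{\le i})=a_m(x_{\le i})\,b_m(y_{\le i})\prod_{j>i}\phi_{s_j}(z_j)\tag{9}$$
with $a_m,b_m$ independent of $z$. For $i=n$, this is the rectangle property.

Given $(x_{<i},y_i,m)$, let $A_b=\sum_{x_i}\sigma_b(x_i,y_i)\,a_m(x_{\le i})$. Put
$$\alpha_*=\min\{A_0,A_1/\eta\},\qquad\alpha_0=A_0-\alpha_*,\qquad\alpha_1=A_1-\eta\alpha_*.$$
These numbers are nonnegative, and $A_b=\sum_{s_i}\alpha_{s_i}\phi_{s_i}(b)$.

In $\pi_{i-1}$, the players sample $Y_i$ publicly, and Alice samples $X_i\sim\sigma_{z_i}(\cdot\mid Y_i)$. They run $\pi_i$. Alice then announces the label $s_i$ with probability $\alpha_{s_i}\phi_{s_i}(z_i)/A_{z_i}$. Summing over $x_i$ cancels the denominator, so (9) holds for $i-1$, with $\alpha_{s_i}$ as Alice's new factor. The case $i=0$ is (7).

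The label $0$ requires both $z_i=0$ and the event $E_i=\{A_1<\eta A_0\}$. In $\widehat\pi_i$, Bob can announce whether $E_i$ occurred. By (9), the probability of $(x_{<i},y_i,m)$ is $A_{z_i}$ times a factor independent of $z_i$. So $E_i$ has probability at most $\eta$ when pair $i$ is drawn from $\sigma_1$. For $z_i=0$, Lemma 3.3 gives
$$\mathbb P_z(s_i=0)\cdot\log\frac1{2\eta}\le\mathsf{IC}_{\sigma_0}(\widehat\pi_i)+2.$$
Sum over these $i$, and use Lemma 3.2 with $H(s_i)\le2$. ∎

### 6.2 Lower bound

Let $C_0$ be a sufficiently large absolute constant. We consider two cases.

**Case $k/t^2\ge C_0$.** Put
$$w=\lfloor k/4\rfloor,\qquad n=2w,\qquad\theta=1000t^2,\qquad\eta=\theta/w,\qquad\ell=\lceil3/\eta\rceil.$$
Concatenate $n$ instances of $\mathrm{HD}_\ell$, and append $k-4w$ positions on which the players differ. The strings have length $O(k^2/t^2)$, and can be lengthened by equal positions. Their distance is $k+2(|z|-w)$.

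A protocol for $\mathrm{GH}_{k,t}$ of information cost at most $C$ thus distinguishes $|z|\le w$ from $|z|\ge w+t$ with error $1/3$. Apply Lemma 6.1. We claim that some $z$ of weight $w-1$ or $w$ satisfies
$$\mathbb E_z\big|\{i:s_i=0\}\big|>w/1000.\tag{10}$$
By (8), this gives $C\ge\frac w{1000}\log\frac1{2\eta}-12w=\Omega(k\log(k/t^2))$.

Suppose the claim is false. Let $P_j$ be the law of $M_0$ when $z$ is uniform of weight $j$. Under $P_w$, let $h_1$ and $h_0$ be the numbers of ones and zeros of $z$ labeled $*$. Both are determined by the labels, since $h_b=w-|\{i:s_i=b\}|$.

*Many coordinates remain unrevealed.* Markov's inequality gives $P_w(h_0<w/2)\le0.002$. For distinct $i,j$ with $z_i=z_j=1$, equation (7) gives
$$\mathbb P_z(s_i=*)=\eta\,\mathbb P_{z-e_i}(s_i=*),\qquad\mathbb P_z(s_i=s_j=*)\le\eta^2.$$
If $z$ is uniform of weight $w$ and $i$ is a uniform position of a one, then $z-e_i$ is uniform of weight $w-1$ and $i$ is a uniform position of a zero in it. The failure of (10) therefore implies $\mathbb Eh_1\ge0.999\,\theta$. Also $\mathbb Eh_1^2\le\theta^2+\theta$. Hence
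$$\mathbb E(h_1-\theta)^2\le0.002\,\theta^2+\theta\le0.003\,\theta^2,$$
and $P_w(h_1<\theta/2)\le0.012$.

Let $\mathcal G$ be the set of values of $M_0$ that have positive probability under $P_w$, output "at most $k$", and satisfy $h_0,h_1\ge500t^2$. Since $w\ge\theta$, we have $P_w(\mathcal G)\ge2/3-0.014>0.65$.

*Comparing three weights.* Fix $m\in\mathcal G$. By (7), for $j\in\{-t,0,t\}$,
$$P_{w+j}(m)=\kappa(m)\,\eta^{h_1+j}\binom{h_0+h_1}{h_1+j}\Big/\binom{2w}{w+j}.$$
The denominator is largest at $j=0$. So
$$\frac{P_{w+t}(m)P_{w-t}(m)}{P_w(m)^2}\ge\prod_{b=0}^1\prod_{j=1}^t\Big(1-\frac t{h_b+j}\Big)\ge1-\frac{t^2}{h_0}-\frac{t^2}{h_1}\ge0.996.$$
By Cauchy–Schwarz and correctness at weight $w+t$,
$$0.996\cdot P_w(\mathcal G)^2\le P_{w+t}(\mathcal G)\,P_{w-t}(\mathcal G)\le\frac13.$$
The left side exceeds $0.42$. This contradiction proves (10).

**Case $k/t^2<C_0$.** Let $r=\lceil8C_0\rceil$, $k'=\lfloor k/r\rfloor$ and $t'=\lceil\sqrt k/r\rceil$. For large $k$ we have $C_0\le k'/t'^2\le r$. By the first case, $\mathrm{GH}_{k',t'}$ has information complexity $\Omega(k)$ on strings of length $O(k)$.

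Repeat every position $r$ times, and append $k-rk'$ differing positions. Since $rt'\ge t$, this reduces $\mathrm{GH}_{k',t'}$ to $\mathrm{GH}_{k,t}$, and gives the required bound $\Omega(k)$.

### 6.3 Upper bound

We use hashing into buckets, as in [HSZZ06]. Let $d$ be the distance between the inputs.

The players first compare parities on a constant number of random sets of density $1/(4k)$. Each comparison disagrees with probability at most $1/4$ if $d\le k$, and at least $0.43$ if $d>4k$. If more than a third disagree, they answer "at least $k+t$". At the price of error $0.01$, we may now assume $d\le4k$.

Hash the positions independently into $B=\lceil10^5k^2/t^2\rceil$ buckets, and replace each bucket by its parity. Let $D\le4k$ be the distance between the resulting strings. Alice sends the syndrome of her string in a linear code of distance greater than $8k$, which lets Bob compute $D$. By the Gilbert–Varshamov bound, this takes $O(k\log(B/k))=O(k\log(2k/t^2))$ bits.

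The mean of $D$ is $F(d)=\frac B2\big(1-(1-2/B)^d\big)$, and $F(d+1)-F(d)\ge1/2$ for $d\le4k$. Rehashing one differing position changes $D$ by at most $2$. A change requires its old or new bucket to contain another differing position, which has probability at most $2d/B$. The Efron–Stein inequality gives
$$\operatorname{Var}(D)\le4d^2/B\le64\cdot10^{-5}\,t^2.$$
Bob compares $D$ with $F(k)+t/4$ and announces the result. By Chebyshev's inequality, this step errs with probability less than $0.02$. This completes the proof of Theorem 1.5. ∎

## References

[BB20] S. Ben-David and E. Blais. A tight composition theorem for the randomized query complexity of partial functions. FOCS 2020.

[BBCR10] B. Barak, M. Braverman, X. Chen and A. Rao. How to compress interactive communication. STOC 2010.

[BBG14] E. Blais, J. Brody and B. Ghazi. The information complexity of Hamming distance. RANDOM 2014.

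[BGKW20] S. Ben-David, M. Göös, R. Kothari and T. Watson. When is amplification necessary for composition in randomized query complexity? RANDOM 2020.

[BKLS23] J. Brody, J. T. Kim, P. Lerdputtipongporn and H. Srinivasulu. A strong XOR lemma for randomized query complexity. Theory of Computing, 2023.

[BNRW07] H. Buhrman, I. Newman, H. Röhrig and R. de Wolf. Robust polynomials and quantum algorithms. Theory of Computing Systems, 2007.

[Bra15] M. Braverman. Interactive information complexity. SIAM J. Comput., 2015.

[CR12] A. Chakrabarti and O. Regev. An optimal lower bound on the communication complexity of Gap-Hamming-Distance. SIAM J. Comput., 2012.

[Fan53] K. Fan. Minimax theorems. Proc. Natl. Acad. Sci. USA, 1953.

[FKNN95] T. Feder, E. Kushilevitz, M. Naor and N. Nisan. Amortized communication complexity. SIAM J. Comput., 1995.

[FRPU94] U. Feige, P. Raghavan, D. Peleg and E. Upfal. Computing with noisy information. SIAM J. Comput., 1994.

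[GLX25] Y. Gu, X. Li and Y. Xu. Tight bounds for noisy computation of high-influence functions, connectivity, and threshold. COLT 2025. arXiv:2502.04632.

[GLX26] Y. Gu, X. Li and Y. Xu. A unified lower bound on the noisy query complexity of Boolean functions. arXiv:2606.11448.

[GM21] M. Göös and G. Maystre. A majority lemma for randomised query complexity. CCC 2021.

[GPW17] M. Göös, T. Pitassi and T. Watson. Query-to-communication lifting for BPP. FOCS 2017.

[HSZZ06] W. Huang, Y. Shi, S. Zhang and Y. Zhu. The communication complexity of the Hamming distance problem. Inf. Process. Lett., 2006.

[Sağ18] M. Sağlam. Near log-convexity of measured heat in (discrete) time and consequences. FOCS 2018.

[Saw26] P. Sawettamalya. Weak composition theorems for randomized communication. arXiv:2611.16192.

[She26] A. A. Sherstov. Optimal XOR lemmas for information complexity. arXiv:2611.30432.

[SY25] P. Sawettamalya and H. Yu. Strong XOR lemma for information complexity. STOC 2025. arXiv:2411.13015.

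[SY26] P. Sawettamalya and H. Yu. Gap-majority lemmas in communication complexity. arXiv:2607.07396.

[Wan26] H. Wang. Constant-loss round-preserving direct sums for information complexity. arXiv:2610.15377.

[Yu22] H. Yu. Strong XOR lemma for communication with bounded rounds. FOCS 2022.
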